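\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\PR}{PR}

\title{A Linearly Convergent Algorithm for Reverse Engineering of Deceptions with Arbitrary Attack Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reverse engineering of deceptions splits an attacked input into a clean signal, modeled by a generative network, and an attack, modeled by a dictionary. Existing guarantees assume that the two models are separated, through an angle condition, a random mixing matrix or an unverified error bound. For linear signal models, some such assumption is unavoidable. We prove that for nonlinear generators it can be dropped. Consider a generator of any depth with $d$ inputs, $n$ outputs and an expansive last layer, satisfying deterministic conditions that do not mention the attack. Fix \emph{any} dictionary of rank up to $n/\mathrm{polylog}(n)$, possibly built with full knowledge of the generator. We show that a local error bound with dimension-free constants holds at all but an $e^{-\Omega(d)}$ fraction of latent codes. For ReLU and leaky ReLU outputs, we give a polynomial-time algorithm that recovers these signals from attacks of any magnitude. It needs no initial guess, converges linearly and is stable to noise. The rank bound is optimal up to logarithms. We verify our conditions for networks that contain no random weights.
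\end{abstract}

\section{Introduction}

A defense against adversarial examples aims at a correct prediction. \emph{Reverse Engineering of Deceptions (RED)} also aims to recover the perturbation and name the threat model behind it \cite{gong}. Thaker, Giampouras and Vidal \cite{tgv22} cast RED as a demixing problem $x'=x+\delta$. The attack $\delta=D_ac_a$ lies in one block of a dictionary $D_a$ made of attacks on training data, and the signal $x$ lies in a union of subspaces. They prove recovery under angle conditions on the subspaces. In \cite{tgv23}, they pass to the more realistic model
\begin{equation}\label{eq:intro}
x'\approx G(z^*)+D_ac_a^*,
\end{equation}
where $G$ is a pretrained generator. They prove that alternating descent converges linearly \emph{if} a local error bound holds. They conjecture that the bound holds in practice, and leave open its verification for networks that are far from random.

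{\bf Challenges.} An error bound for \eqref{eq:intro} is a joint property of $G$ and $D_a$: no change of the signal may be absorbed by the dictionary. The usual way to ensure this is to assume that the two are incoherent or independent. Neither is justified in RED. The generator and the dictionary come from the same data, and adversarial perturbations can lie along the data manifold \cite{stutz}. With a linear signal model, a single shared direction makes \emph{every} signal unidentifiable. The tangent space of a nonlinear generator, however, moves with the signal, while the dictionary stays fixed.

\begin{tcolorbox}[sharp corners=all,colback=white!95!black]
{\it Can the nonlinearity of the generator replace every assumption that relates the signal model to the attack model?}
\end{tcolorbox}

An unrestricted dictionary may contain the leading principal components of the data, the tangent spaces at many training points, and the whole column span of the last layer. It can thus remove the information on which standard initializations rely.

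\begin{tcolorbox}[sharp corners=all,colback=white!95!black]
{\it Can the signal still be recovered in polynomial time, without a warm start?}
\end{tcolorbox}

{\bf Contributions.} We answer both questions positively for generators with an expansive last layer. The only randomness in our two main theorems is the Gaussian latent code.

\begin{itemize}[leftmargin=*]
\item {\it The local error bound holds for every dictionary} of rank up to $n/\mathrm{polylog}(n)$, with probability $1-e^{-\Omega(d)}$ (Theorem~\ref{thm:local}). This covers ReLU as well as the usual smooth activations.
\item {\it A global algorithm.} For ReLU and leaky ReLU outputs, a convex program reduces RED with any such dictionary to phase retrieval for the last layer. Alternating descent then converges linearly to the true signal and attack (Theorem~\ref{thm:global}). The threat model is identified as well, even for overcomplete dictionaries (Corollary~\ref{cor:blocks}).
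\item {\it Far-from-random networks.} Our conditions hold for any Lipschitz hidden layers whose output has non-negligible linear correlation with the latent code, followed by a Gaussian or an explicit ternary last layer (Theorem~\ref{thm:examples}).
\end{itemize}

\section{Related Work}

{\bf Demixing.} Classical guarantees need incoherent models \cite{donoho,hegde} or a random relative orientation \cite{mccoy}. Restricting to typical sparse signals weakens the coherence requirement but keeps it \cite{tropp}. With generative priors, the results of \cite{bora,dhar,berk} use a random measurement or mixing matrix, and those of \cite{coherence} use random subsampling and a coherence parameter. The closest setting to ours is that of Berk \cite{berk}, who demixes two Lipschitz models under subgaussian mixing, and lists non-random mixing and provable algorithms as open problems. We address both when one model is a union of subspaces.

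{\bf Theoretical Analysis of GAN Inversion.} Global guarantees are known for networks with random or nearly random weights \cite{hand,lei,cocola}. For other weights, there are results under near-isometry and strong smoothness \cite{latorre} and under layerwise sparsity conditions \cite{aberdam}. None of these allows a large subspace, chosen after the weights, to be removed from the observation.

{\bf Techniques.} We borrow several ideas. Optimizing over an intermediate layer appears in \cite{lei,daras}, and lifting quadratic equations is the basis of PhaseLift \cite{csv,candesli}. Entrywise powers of Gram matrices are standard in the Hermite analysis of wide networks \cite{oymak}. Strongly convex penalties are a standard source of stability \cite{bousquet}. Lemma~\ref{lem:herbst} adapts Herbst's argument in the manner of work on matrix Poincar\'e inequalities \cite{aoun,huang}. The new ingredient is an uncertainty principle, Lemma~\ref{lem:up}, and its use in analyzing both the Jacobian and a convex relaxation.

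\section{Problem Formulation}

We write the generator as
\[
G(z)=\sigma(u(z)),\qquad u(z)=Wh(z)+b,
\]
where $h:\R^d\to\R^m$ collects all hidden layers, $W\in\R^{n\times m}$ and $n\ge3$. We call the output coordinates pixels. Let $U$ be the column span of $[W\ b]$. Let $V$ be the column span of $D_a$, with $\dim V\le k$, and put $S=U+V$. We observe
\begin{equation}\label{eq:model}
x'=G(z^*)+\delta+e,\qquad z^*\sim N(0,I_d),\quad \delta\in V .
\end{equation}
The dictionary may depend arbitrarily on $G$, but it is fixed before $z^*$ is drawn, as is the case when it is built from training data. The attack $\delta$ and the model error $e$ may depend on everything. We write $u^*=u(z^*)$.

On $\R^n$ we use the normalized quantities $\langle x,y\rangle=\frac1n\sum_i x_iy_i$, $\|x\|^2=\langle x,x\rangle$ and $\|x\|_1=\frac1n\sum_i|x_i|$. The usual Euclidean norm is $\|\cdot\|_2$. The operations $|x|$, $x^2$ and $x\odot y$ are entrywise. The orthogonal projection onto $S$ is $P_S$, and $P_S^\perp=I-P_S$.

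For the leaky ReLU with slope $\alpha\in[0,1)$, we have $\sigma(u)=\frac{1+\alpha}2u+\frac{1-\alpha}2|u|$. If $e=0$, then $y=\frac2{1-\alpha}P_S^\perp x'$ equals $|u^*|-v$ with $v=P_S|u^*|$. Hence $y^2+2y\odot v+v^2-(u^*)^2=0$. We lift the last two squares to matrices. For $\xi=(v,X_+,X_-)$, define
\begin{align}
\res(\xi,y)&=y^2+2y\odot v+n\diag(X_+-X_-),\nonumber\\
F_y(\xi)&=\|\res(\xi,y)\|_1+\tau\Big(\|v\|^2+\frac1{\log n}\sum_\pm\tr(X_\pm\log X_\pm)\Big).\label{eq:program}
\end{align}
We minimize the convex function $F_y$ over $v\in S$ with $\|v\|\le R$, and over $X_\pm\succeq0$ with range in $S$ and trace at most $R^2$. Here $R=3K$, with $K$ as in Assumption~\ref{ass:lip}. Algorithm~\ref{alg} uses the minimizer to initialize alternating descent. Its phase retrieval routine $\PR$ is specified in Assumption~\ref{ass:pr}.

\begin{algorithm}[htbp]
\caption{RED with an Arbitrary Dictionary}\label{alg}
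Given: $x',W,b,D_a$\\
Set: penalty $\tau$, clipping level $T$, step size $\mu$
\begin{algorithmic}
\State $y\gets\frac2{1-\alpha}P_S^\perp x'$, \quad $(v,X_+,X_-)\gets\arg\min F_y$
\State $\hat y\gets y+v$, clipped entrywise to $[0,T]$
\State $u^0\gets\PR(\hat y)$
\For{$j=0,1,2,\dots$}
\State $\delta^j\gets P_V(x'-\sigma(u^j))$
\State $u^{j+1}\gets u^j-\mu P_U\big[\sigma'(u^j)\odot(\sigma(u^j)+\delta^j-x')\big]$
\EndFor
\State \Return $\sigma(u^j),\delta^j$
\end{algorithmic}
\end{algorithm}

\section{Main Results: Recovery Guarantees for Every Dictionary}

\subsection{Assumptions on the Generator}

Fix a number $K\ge1$, an integer $\ell\ge1$ and a nondecreasing function $\omega$ with $\omega(t)\to0$ as $t\to0$. These are arbitrary: nothing has to be close to its value for a random network. \emph{Constants} depend only on $\sigma,K,\ell,\omega$. Conditions involving $t$ are required for $t\in[t_0,1]$, where $t_0>0$ is a constant supplied by the theorems. When a pixel $i$ appears under $\Prob$ or $\E$, it is uniform and independent of $z\sim N(0,I_d)$.

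\begin{assumption}[Activation]\label{ass:act}
$\sigma$ is $1$-Lipschitz, and $\sigma'$ is uniformly continuous on $(-\infty,0)$ and on $(0,\infty)$. If $w$ is a real polynomial taking both signs, then $\sigma'\circ w$ is not almost everywhere equal to a rational function.
\end{assumption}

After rescaling, this covers ReLU, leaky ReLU, tanh, sigmoid, softplus, GeLU and Swish. In each case $\sigma'$ approaches its limits at $\pm\infty$ faster than any power. A rational $\sigma'\circ w$ would then be constant, but $\sigma'$ is not constant near $0$. If $\sigma'(0)$ is undefined, we give it any value in $[-1,1]$.

\begin{assumption}[Scale]\label{ass:lip}
$\|u(0)\|\le K$ and $\|u(z)-u(z')\|\le K\|z-z'\|_2/\sqrt d$.
\end{assumption}

Next, assign to each pixel a unit vector $a_i\in\R^d$. The \emph{line of $(i,z)$} is $\zeta\mapsto z+(\zeta-a_i^Tz)a_i$, with the standard Gaussian measure $\gamma$ on $\zeta$. It is \emph{$t$-switching} if the sets $\{u_i\ge t\}$ and $\{u_i\le-t\}$ both have measure at least $t$ on it.

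\begin{assumption}[Switching]\label{ass:switch}
$\Prob(\text{the line of $(i,z)$ is not $t$-switching})\le\omega(t)$, and $\Prob(|u_i(z)|\le t)\le\omega(t)$.
\end{assumption}

\begin{assumption}[Spread]\label{ass:spread}
$\|1_B\odot g\|\le\omega(t)\|g\|$ for all $g\in U$ and all sets $B$ of at most $tn$ pixels.
\end{assumption}

The directions $a_i$ are used only in the analysis. We measure their redundancy by
\[
\Lambda=\big\|\big((a_i^Ta_j)^\ell\big)_{i,j\le n}\big\|_{\rm op}\ge1,
\]
so that $n/\Lambda$ is an effective number of pixels. For example, $\Lambda\le2$ if $|a_i^Ta_j|\le n^{-1/\ell}$ for $i\ne j$. Our only requirement on the dictionary is its size:
\begin{equation}\label{eq:size}
k+m+1\le\frac{c\,n}{\Lambda\log^{2\ell}n},\qquad d\ge1/c .
\end{equation}

\subsection{The Local Error Bound}

\begin{theorem}\label{thm:local}
There are constants $t_0,c,\mu,r\in(0,1)$ with the following property. Let $G$ satisfy Assumptions~\ref{ass:act}--\ref{ass:spread}, and let $V$ be any subspace satisfying \eqref{eq:size}. With probability at least $1-e^{-cd}$ over $z^*$, all $u\in U$ with $\|u-u^*\|\le r$ and all $v\in V$ satisfy
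\begin{equation}\label{eq:rsi}
\big\langle\sigma(u)-\sigma(u^*)+v,\ \sigma'(u)\odot(u-u^*)+v\big\rangle\ge\mu\big(\|u-u^*\|^2+\|v\|^2\big).
\end{equation}
On this event, if $\|e\|\le\mu r/2$ and the loop of Algorithm~\ref{alg} starts at any $u^0\in U$ within distance $r$ of $u^*$, then
\begin{equation}\label{eq:rate}
\|\sigma(u^j)-G(z^*)\|\le\|u^j-u^*\|\le(1-\mu^2/2)^j\,r+2\|e\|/\mu .
\end{equation}
\end{theorem}

All proofs are in the Appendix. Inequality \eqref{eq:rsi} gives the error bound assumed in \cite{tgv23} near the solution, provided each model is well parametrized \emph{on its own}. Below, $J_u$ is the Jacobian of $u$.

\begin{corollary}\label{cor:eb}
On the same event, let $x'=G(z^*)+D_ac_a^*$ and $f(z,c_a)=\frac12\|x'-G(z)-D_ac_a\|^2$. Suppose $u$ is $C^1$ near $z^*$. Suppose also that, for some $\nu>0$, $\|J_u(z^*)\Delta z\|\ge\nu\|\Delta z\|_2$ and $\|D_a\Delta c\|\ge\nu\|\Delta c\|_2$ for all $\Delta z,\Delta c$. Then, in a neighborhood of $(z^*,c_a^*)$,
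\[
\|\nabla f(z,c_a)\|_2\ge\tfrac12\mu\nu^2\,\|(z-z^*,c_a-c_a^*)\|_2 .
\]
\end{corollary}

The mechanism is as follows. Suppose a vector depends stably on $z$ and always lies in a fixed subspace of dimension well below $n/\Lambda$. We show that its $i$th entry is then nearly a polynomial of degree less than $\ell$ along $a_i$. If tangent vectors $\sigma'(u)\odot g$ lay close to $S$, this would apply to $u$, to $g$ and to the nearby vector in $S$. Thus $\sigma'\circ u_i$ would be nearly a ratio of polynomials, contrary to Assumption~\ref{ass:act}. The worst direction $g$ need not depend stably on $z$, so we select it softly with a matrix exponential. This costs the logarithms in \eqref{eq:size}.

\subsection{Global Recovery and Attack Classification}

\begin{assumption}[Phase Retrieval]\label{ass:pr}
There are a polynomial-time map $\PR:\R^n\to U$ and a set of codes $z$ of Gaussian measure at least $1/2$ on which $\big\|\hat y-|u(z)|\big\|\le t$ implies $\|\PR(\hat y)-u(z)\|\le\omega(t)$.
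\end{assumption}

Such an assumption is necessary. For a leaky ReLU and the single dictionary $V=U$, the observation carries exactly the information in $|u^*|$ modulo $U$, so RED is at least as hard as phase retrieval. The next theorem shows that phase retrieval suffices for all dictionaries. Running times are in the real-arithmetic model.

\begin{theorem}\label{thm:global}
Let $\sigma$ be a ReLU or leaky ReLU. There are positive constants $t_0,c,\mu,r,\tau,T$ with the following property. Let $G$ satisfy Assumptions~\ref{ass:lip}--\ref{ass:spread} and~\ref{ass:pr}, and let $V$ be any subspace satisfying \eqref{eq:size}. With probability at least $1-e^{-cd}$ over $z^*$, Algorithm~\ref{alg} satisfies \eqref{eq:rate} simultaneously for all $\delta\in V$ and all $\|e\|\le c$. It suffices to minimize $F_y$ to constant accuracy, so the initialization takes polynomial time.
\end{theorem}

The attack is recovered too, since $\|\delta^j-\delta\|\le\|\sigma(u^j)-G(z^*)\|+\|e\|$. In the block-sparse model of \cite{tgv22,tgv23}, only the individual blocks have to be small.

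\begin{corollary}\label{cor:blocks}
Let $G$ and $k$ be as in Theorem~\ref{thm:global}, and let $V_1,\dots,V_B$ be any subspaces of dimension at most $k/2$. Suppose $\delta\in V_{j^*}$, where $j^*$ is unknown and may depend on $z^*$, and $\|e\|\le c$. Given $\eps>0$, put $\eps'=\eps+2\|e\|/\mu$. With probability at least $1-B^2e^{-cd}$, at most $B^2$ runs of Algorithm~\ref{alg}, each with $O(\log(1/\eps))$ iterations, give $\hat x$ with $\|\hat x-G(z^*)\|\le3\eps'$. They also identify $j^*$ if $\delta$ is farther than $8\eps'$ from every other block.
\end{corollary}

\section{Verification of the Assumptions}

Let $\|\cdot\|_*$ denote the nuclear norm and $\operatorname{Tr}:\mathbb F_q\to\mathbb F_3$ the field trace.

\begin{theorem}\label{thm:examples}
For each $K_0\ge1$ there are $K,\ell,\omega$ such that the following holds for every fixed $t_0>0$. Let $m\ge d$, and let $h:\R^d\to\R^m$ be any $K_0$-Lipschitz map with
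\[
\|h(0)\|_2\le K_0\sqrt d,\qquad \big\|\E[h(z)z^T]\big\|_*\ge d/K_0 .
\]
Let $W=\Omega/\sqrt d$. Then Assumptions~\ref{ass:lip}--\ref{ass:spread} and~\ref{ass:pr} hold with $\Lambda\le7$ in each of the following cases.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With probability tending to $1$ as $d\to\infty$, when $[\Omega\ b]$ has independent $N(0,1)$ entries and $m\log n\le n\le d^{K_0}$.
\item For every sufficiently large power $q$ of $3$, when $m=d=q-1$ and the $n=3q^5$ rows of $[\Omega\ b]$ are
\[
\Big(\sqrt2\sin\tfrac{2\pi}3\big(\operatorname{Tr}f(x)+\iota\big)\Big)_{x\in\mathbb F_q},\qquad f\in\mathrm{span}_{\mathbb F_q}\{x,x^2,x^4,x^5,x^7\},\quad\iota\in\mathbb F_3 .
\]
\end{enumerate}
\end{theorem}

The hidden layers may have any depth, architecture and trained weights, subject to these three bounds. They need not be injective. In both cases Algorithm~\ref{alg} recovers $G(z^*)$ without ever evaluating $h$.

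\subsection{Optimality and Comparison to Existing Approaches}

The bound \eqref{eq:size} is optimal up to logarithms, including its dependence on $\Lambda$. Take a generator from Theorem~\ref{thm:examples} and repeat each pixel the same number of times. This preserves the assumptions and multiplies $n$ and $\Lambda$ by the same factor. The range now lies in a subspace of dimension at most $7n/\Lambda$, and a dictionary spanning that subspace erases the signal. Some exceptional signals are also unavoidable, since $V$ may contain $G(z_1)-G(z_2)$.

The conditions in \cite{tgv22,tgv23,hegde} constrain the signal and attack models jointly, and \cite{dhar,berk} rely on randomness in the measurements. Our conditions are checked once, for the generator, and then apply to every attacked classifier whose attacks fit \eqref{eq:model}. Unlike the Weight Distribution Condition of \cite{hand}, they place no distributional or expansion requirement on the hidden layers.

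\section{Conclusion}

We showed that a nonlinear generator separates its typical outputs from every attack dictionary of nearly linear rank, and that for ReLU-type outputs the separation can be computed efficiently. Several limitations remain. Our last layer is expansive and spread, which excludes local convolutions. The constants come partly from compactness and are not practical estimates. For smooth activations our guarantee is local. We recover the clean signal rather than its latent code, and we take the dictionary model of attacks as given. A global algorithm for tanh outputs and the removal of the logarithms in \eqref{eq:size} are natural next steps.

\appendix
\section{Proofs for Theoretical Results}

\subsection{Notation and an Uncertainty Principle}

Put
\[
\eps_0=\frac{\Lambda(k+m+1)\log^{2\ell}n}{n},\qquad Q=\eps_0^{-1/(4\ell)}\log^2n,\qquad \lambda=\frac{k+m+1}{n\sqrt{\eps_0}} .
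\]
Then $\lambda\Lambda Q^\ell=\eps_0^{1/4}$ and $n\ge1/\eps_0$. We write $o(1)$ for a quantity that tends to $0$ with $\eps_0+1/d$, uniformly in $G$ and $V$, once all constants are fixed. It is made small by decreasing $c$ in \eqref{eq:size}. We use the assumptions at finitely many constant values of $t$, and take $t_0$ below all of them. The constant $C$ may change between lines.

Let $\mathcal I=\{i:(P_S)_{ii}\le\lambda\}$. Since $\tr P_S\le k+m+1$, we have $\Prob(i\notin\mathcal I)\le\sqrt{\eps_0}$.

Let $\mathcal P\subset L^2(\gamma)$ be the polynomials of degree less than $\ell$. For $v:\R^d\to\R^n$, define $\bar v_i$ by projecting $v_i$ onto $\mathcal P$ on each line parallel to $a_i$. Set
\[
N(v)^2=\E\|v(z)\|^2,\qquad \mathcal E(v)=\sum_{l=1}^d\E\|\partial_lv(z)\|^2,\qquad \err(v)^2=\E\big[1_{\mathcal I}(i)(v_i-\bar v_i)^2\big].
\]
Assumption~\ref{ass:lip} gives $N(u)\le2K$, $\E\|u\|^4\le C$ and $\mathcal E(u)\le K^2$. For $\rho$-correlated standard Gaussians $z,z'$, it gives
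\begin{equation}\label{eq:noise}
\E\|u(z)-u(z')\|^2\le2K^2(1-\rho).
\end{equation}

\begin{lemma}[Uncertainty principle]\label{lem:up}
Let $v:\R^d\to S$ be square integrable, and let $z,z'$ have correlation $e^{-1/Q}$. Then
\[
\err(v)^2\le\eps_0^{1/4}N(v)^2+\E\|v(z)-v(z')\|^2 .
\]
If $v$ is Lipschitz, the last term may be replaced by $\mathcal E(v)/Q$.
\end{lemma}

\begin{proof}
Let $v=\sum_jv^{[j]}$ be the decomposition by Hermite degree. Each $v^{[j]}$ takes values in $S$. In a Hermite basis with first coordinate $a_i^Tz$, the map $v_i\mapsto\bar v_i$ deletes the terms of degree at least $\ell$ in that coordinate. Hence $\err(v)^2=\sum_j\err(v^{[j]})^2$.

Fix $w=v^{[j]}$. Differentiating a Hermite polynomial of degree $p\ge\ell$ exactly $\ell$ times multiplies its squared norm by $p!/(p-\ell)!\ge1$ and preserves orthogonality. So for each $i$,
\[
\E_z(w_i-\bar w_i)^2\le\E_z(\partial_{a_i}^\ell w_i)^2 .
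\]
Because $w$ takes values in $S$, the number $\partial_{a_i}^\ell w_i$ is the Euclidean inner product of the tensor $\nabla^\ell w$ with $(P_Se_i)\otimes a_i^{\otimes\ell}$, where $e_i$ is a coordinate vector. The Gram matrix of the latter tensors, for $i\in\mathcal I$, has entries $(P_S)_{ii'}(a_i^Ta_{i'})^\ell$. By the Schur product theorem it is at most $\Lambda\diag((P_S)_{ii})_{i\in\mathcal I}\preceq\Lambda\lambda I$. Therefore
\[
\err(w)^2\le\frac{\Lambda\lambda}n\,\E\|\nabla^\ell w\|_F^2\le\Lambda\lambda j^\ell N(w)^2 .
\]
Use this for $j\le Q$, and use $\err(w)\le N(w)$ for $j>Q$. The tail $\sum_{j>Q}N(v^{[j]})^2$ is at most each of
\[
\E\|v(z)-v(z')\|^2=\sum_j2(1-e^{-j/Q})N(v^{[j]})^2,\qquad \frac{\mathcal E(v)}Q=\sum_j\frac jQN(v^{[j]})^2.\qedhere
\]
\end{proof}

We also use three elementary facts. First, if all $|w_i|\le2$ and $\|w\|\le t$, then at most $tn$ entries of $|w|$ exceed $\sqrt t$. So
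\begin{equation}\label{eq:mult}
\|w\odot g\|\le(\sqrt t+2\omega(t))\|g\|\qquad\text{for all }g\in U.
\end{equation}
Second, let $\varpi$ be the modulus of continuity of $\sigma'$ on the two half-lines. Any random variables $Y,Y'$ satisfy
\begin{equation}\label{eq:cont}
\E(\sigma'(Y)-\sigma'(Y'))^2\le4\Prob(|Y|\le t)+4t^{-2}\E(Y-Y')^2+\varpi(t)^2 .
\end{equation}
Third, let $\mathcal G\subset\R^d$ have Gaussian measure at least $1/2$. Gaussian isoperimetry and Assumption~\ref{ass:lip} give
\begin{equation}\label{eq:iso}
\Prob\big(\|u^*-u(z_0)\|\le r\text{ for some }z_0\in\mathcal G\big)\ge1-e^{-r^2d/(2K^2)} .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:local}: The Local Error Bound}

For $f:\R\to[-1,1]$, measure how far $f$ is from a rational function by
\[
\Psi(f)=\min\big\{\|fp-q\|_{L^2(\gamma)}:\ p,q\in\mathcal P,\ \|p\|_{L^2(\gamma)}=1\big\}\in[0,1].
\]
H\"older's inequality and the equivalence of norms on $\mathcal P$ give
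\begin{equation}\label{eq:psi}
|\Psi(f)-\Psi(\tilde f)|\le\min\big\{\|f-\tilde f\|_\infty,\ C\|f-\tilde f\|_{L^2(\gamma)}^{1/2}\big\}.
\end{equation}

\begin{lemma}\label{lem:irr}
For all $t,A>0$ there is $\eta\in(0,1)$ with the following property. Suppose that $\|f\|_{L^2(\gamma)}\le A$, that $\gamma(f\ge t)\ge t$ and $\gamma(f\le-t)\ge t$, and that $f$ is within $\eta$ of $\mathcal P$ in $L^2(\gamma)$. Then $\Psi(\sigma'\circ f)\ge\eta$.
\end{lemma}

\begin{proof}
Otherwise take counterexamples $f_j$ with $\eta\to0$. Since $\mathcal P$ has finite dimension, a subsequence converges in $L^2$ and almost everywhere to some $w\in\mathcal P$. This $w$ takes both signs, so it has finitely many zeros. Hence $\sigma'\circ f_j\to\sigma'\circ w$ almost everywhere and in $L^2$. By \eqref{eq:psi}, $\Psi(\sigma'\circ w)=0$, which contradicts Assumption~\ref{ass:act}.
\end{proof}

The next lemma passes from slowly varying directions to all directions.

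\begin{lemma}\label{lem:herbst}
Let $M(z)$ be a bounded Lipschitz family of symmetric operators on $U$, with $\sum_l(\partial_lM)^2\preceq L^2I$ almost everywhere. Let $\kappa,\kappa'\ge0$, and suppose that every bounded Lipschitz $g:\R^d\to U$ satisfies
\[
\E\langle g,Mg\rangle\ge-\kappa N(g)^2-\kappa'\mathcal E(g).
\]
Then $\E\tr e^{-\theta M}\le n\exp(\kappa\theta+\kappa'L^2\theta^3)$ for all $\theta\ge0$.
\end{lemma}

\begin{proof}
Let $Z(\theta)=\E\tr e^{-\theta M}$. Work in an eigenbasis of $M(z)$, with eigenvalues $\lambda_j$. The $(j,j')$ entry of $\partial_le^{-\theta M/2}$ is $(\partial_lM)_{jj'}$ times the divided difference of $x\mapsto e^{-\theta x/2}$ at $\lambda_j,\lambda_{j'}$. By convexity, the square of this divided difference is at most $\frac{\theta^2}8(e^{-\theta\lambda_j}+e^{-\theta\lambda_{j'}})$. Thus
\[
\sum_l\|\partial_le^{-\theta M/2}\|_F^2\le\frac{\theta^2}4\tr\Big(e^{-\theta M}\sum_l(\partial_lM)^2\Big)\le\frac{\theta^2L^2}4\tr e^{-\theta M}.
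\]
Apply the hypothesis to $g=e^{-\theta M/2}g_0$, and sum over $g_0$ in a fixed orthonormal basis of $U$. This gives $Z'(\theta)\le(\kappa+\kappa'L^2\theta^2/4)Z(\theta)$. Integrate, using $Z(0)\le n$.
\end{proof}

\begin{lemma}[Transversality]\label{lem:trans}
Let $s(z)=\sigma'(u(z))$. There is a constant $\mu_0\in(0,1)$ such that, with probability at least $0.7$ over $z$,
\[
\|P_S^\perp(s(z)\odot g)\|\ge\mu_0\|g\|\qquad\text{for all }g\in U .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $s_i$ is far from rational on most lines.} Choose $\beta$ with $\omega(\beta)\le1/2$. Choose $t$ and $A$ with $\omega(t)\le\beta/80$ and $4K^2/A^2\le\beta/80$, and take $\eta$ from Lemma~\ref{lem:irr}. Lemma~\ref{lem:up} gives $\err(u)=o(1)$. By Markov's inequality and Assumption~\ref{ass:switch}, except with probability $\beta/40+o(1)$, we have $i\in\mathcal I$ and the restriction of $u_i$ to the line of $(i,z)$ satisfies the hypotheses of Lemma~\ref{lem:irr}. On such lines $\Psi(s_i)\ge\eta$.

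\emph{Step 2: smoothing.} Let $\tilde s(z)=\E[s(z')\mid z]$, where $z'$ is $\rho$-correlated with $z$. Each $\tilde s_i$ is bounded by $1$, and Gaussian integration by parts shows that it is $L$-Lipschitz with $L=(1-\rho^2)^{-1/2}$. By Jensen's inequality, $N(s-\tilde s)^2\le\E\|s(z)-s(z')\|^2$. By \eqref{eq:cont}, \eqref{eq:noise} and Assumption~\ref{ass:switch}, a constant $\rho<1$ makes this smaller than any prescribed constant.

For $i\in\mathcal I$, let $\psi_i(z)$ be the value of $\Psi$ at the restriction of $\tilde s_i$ to the line of $(i,z)$. For $i\notin\mathcal I$, let $\psi_i=0$. By \eqref{eq:psi}, each $\psi_i$ is $L$-Lipschitz. Using \eqref{eq:psi}, \eqref{eq:mult} and Markov's inequality, fix $\rho$ so that $\Prob(\psi_i(z)<\eta/2)\le\beta/10$ and so that, with probability at least $0.9$,
\begin{equation}\label{eq:ev1}
\|(s-\tilde s)\odot g\|\le\tfrac\eta8\|g\|\qquad\text{for all }g\in U.
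\end{equation}
With probability at least $0.9$, at most $\beta n$ pixels have $\psi_i(z)<\eta/2$. In that case Assumption~\ref{ass:spread} gives
\begin{equation}\label{eq:ev2}
\|\psi\odot g\|^2\ge\tfrac{3\eta^2}{16}\|g\|^2\qquad\text{for all }g\in U.
\end{equation}

\emph{Step 3: slowly varying directions.} Define an operator on $U$ by
\[
M=P_U\big(2\diag(\tilde s)P_S^\perp\diag(\tilde s)-\diag(\psi)^2\big)P_U .
\]
Let $g:\R^d\to U$ be bounded and Lipschitz, and put $v=P_S(\tilde s\odot g)$. Then $N(v)\le N(g)$ and $\mathcal E(v)\le2\mathcal E(g)+2L^2N(g)^2$. By Lemma~\ref{lem:up},
\[
\err(g)^2+\err(v)^2\le o(1)N(g)^2+3\mathcal E(g)/Q .
\]
On each line parallel to $a_i$, the function $\psi_i$ is constant, and the definition of $\Psi$ gives $\psi_i\|\bar g_i\|_{L^2(\gamma)}\le\|\tilde s_i\bar g_i-\bar v_i\|_{L^2(\gamma)}$. Square this, average over lines and over $i\in\mathcal I$, and remove the bars by the triangle inequality. We obtain
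\[
N(\psi\odot g)\le N\big(P_S^\perp(\tilde s\odot g)\big)+2\err(g)+\err(v).
\]
Squaring yields $\E\langle g,Mg\rangle\ge-o(1)N(g)^2-C\mathcal E(g)/Q$.

\emph{Step 4: all directions.} For every $w\in\R^n$,
\[
\sum_l\|\partial_l\tilde s\odot w\|^2=\frac1n\sum_i\|\nabla\tilde s_i\|_2^2\,w_i^2\le L^2\|w\|^2,
\]
and the same holds for $\psi$. The product rule then gives $\sum_l(\partial_lM)^2\preceq(6L)^2I$. Apply Lemma~\ref{lem:herbst} with $\theta=32\eta^{-2}\log n$. Since $\theta^2/Q=o(1)$,
\[
\Prob\big(\lambda_{\min}(M)\le-\eta^2/16\big)\le n^{-2}\,\E\tr e^{-\theta M}\le n^{-1+o(1)}\le0.1 .
\]
Outside this event, \eqref{eq:ev2} implies $\|P_S^\perp(\tilde s\odot g)\|\ge\frac\eta4\|g\|$ for all $g\in U$. With \eqref{eq:ev1}, the lemma follows for $\mu_0=\eta/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $t$ be a small constant. Let $\mathcal G$ be the set of $z_0$ at which Lemma~\ref{lem:trans} holds and at most $10\omega(t)n$ pixels have $|u_i(z_0)|\le t$. Its measure is at least $0.6$. Apply \eqref{eq:cont} over a uniform pixel, followed by \eqref{eq:mult}. If $t$ and then $r$ are small enough, every $z_0\in\mathcal G$ satisfies
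\begin{equation}\label{eq:ball}
\|(\sigma'(u')-s(z_0))\odot g\|\le\tfrac{\mu_0}5\|g\|\qquad\text{whenever }g\in U,\ \|u'-u(z_0)\|\le2r .
\end{equation}
By \eqref{eq:iso}, with probability at least $1-e^{-cd}$ there is $z_0\in\mathcal G$ with $\|u^*-u(z_0)\|\le r$.

Take $u,v$ as in the theorem, and put $\Delta=u-u^*$ and $w=s(z_0)\odot\Delta+v$. Since $v\in S$, we have $\|w\|\ge\mu_0\|\Delta\|$. It follows that $\|v\|\le\|w\|+\|\Delta\|\le2\|w\|/\mu_0$. Also,
\[
\sigma(u)-\sigma(u^*)=\int_0^1\sigma'(u^*+\theta\Delta)\odot\Delta\,d\theta .
\]
By \eqref{eq:ball}, both vectors in the inner product \eqref{eq:rsi} are therefore within $\|w\|/5$ of $w$. Their inner product is at least $\|w\|^2/2$. This proves \eqref{eq:rsi} with $\mu=\mu_0^2/10$.

The update direction at $u$ is within $\|e\|$ of
\[
p=P_U\big[\sigma'(u)\odot P_V^\perp(\sigma(u)-\sigma(u^*))\big].
\]
Clearly $\|p\|\le\|\Delta\|$. Taking $v=-P_V(\sigma(u)-\sigma(u^*))$ in \eqref{eq:rsi} gives $\langle p,\Delta\rangle\ge\mu\|\Delta\|^2$. Hence $\|\Delta-\mu p\|^2\le(1-\mu^2)\|\Delta\|^2$, and
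\[
\|u^{j+1}-u^*\|\le(1-\mu^2/2)\|u^j-u^*\|+\mu\|e\| .
\]
As $\|e\|\le\mu r/2$, the iterates stay within $r$ of $u^*$, and \eqref{eq:rate} follows by induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eb}]
Let $\Delta=(z-z^*,c_a-c_a^*)$, $u=u(z)$ and $v=D_a(c_a-c_a^*)$. By the chain rule, $\nabla f^T\Delta$ is the left side of \eqref{eq:rsi} with the factor $u-u^*$ replaced by $J_u(z)(z-z^*)$. As $\Delta\to0$, both factors equal $J_u(z^*)(z-z^*)+o(\|\Delta\|_2)$. So $\nabla f^T\Delta\ge\mu\nu^2\|\Delta\|_2^2-o(\|\Delta\|_2^2)$. Now apply Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}: Global Recovery}

We do not show that every solution of the lifted equations is correct. We show that the penalty selects a solution that depends stably on $z$, and that any such solution is correct. Write
\[
\varrho(\xi,\xi')^2=\|v-v'\|^2+\frac1{\log n}\sum_\pm\big\|X_\pm^{1/2}-(X_\pm')^{1/2}\big\|_F^2 .
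\]

\begin{lemma}[Stability]\label{lem:stab}
$F_y$ has a unique minimizer $\xi_y$, and every feasible $\xi$ satisfies $F_y(\xi)-F_y(\xi_y)\ge\frac\tau2\varrho(\xi,\xi_y)^2$. Moreover,
\[
\tau\varrho(\xi_y,\xi_{y'})^2\le2\|y-y'\|\,(\|y\|+\|y'\|+2R).
\]
\end{lemma}

\begin{proof}
For $x\ge0$ and $x'>0$, we have $x\log(x/x')-x+x'\ge(\sqrt x-\sqrt{x'})^2$. Let $X,Y\succeq0$, with the range of $X$ inside that of $Y$. Sum the scalar inequality over pairs of eigenvalues, weighted by the squared inner products of the eigenvectors. This gives
\[
\tr(X\log X-X\log Y-X+Y)\ge\|X^{1/2}-Y^{1/2}\|_F^2 .
\]
Apply it to $X$ and to $X'$ with $Y=(X+X')/2$, and add:
\[
\tr(X\log X)+\tr(X'\log X')-2\tr(Y\log Y)\ge\tfrac12\|X^{1/2}-(X')^{1/2}\|_F^2 .
\]
Together with the parallelogram law for $v$ and convexity of the residual term, this gives
\[
F_y(\xi)+F_y(\xi')-2F_y\big(\tfrac{\xi+\xi'}2\big)\ge\tfrac\tau2\varrho(\xi,\xi')^2 .
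\]
A minimizer exists by compactness. Taking it as $\xi'$ proves the first claim and uniqueness. For the second, add the first claim for $(y,\xi_{y'})$ and for $(y',\xi_y)$, and note that $|F_y-F_{y'}|\le\|y-y'\|(\|y\|+\|y'\|+2R)$ by Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:mag}
Let $y(z)=P_S^\perp|u(z)|$, let $(v,X_+,X_-)=\xi_{y(z)}$, and let $p=y+v-|u|$. For every constant $\eps>0$ there is a constant $\tau>0$ such that $\E\|p\|_1\le\eps+o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the residual is small.} On the feasible set, the penalty in \eqref{eq:program} is at most $C\tau$ in absolute value. If $\|u\|\le R$, put $v_0=P_S|u|$. The point $(v_0,v_0v_0^T/n,uu^T/n)$ is feasible and has zero residual, so the minimizer has $\|\res\|_1\le C\tau$. Otherwise, comparison with $\xi=0$ gives $\|\res\|_1\le\|u\|^2+C\tau$. The second case requires $\|z\|_2>2\sqrt d$, which has probability $o(1)$. Hence $\E\|\res\|_1\le C\tau+o(1)$.

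\emph{Step 2: the lifted terms are nearly polynomial on lines.} Note that $p=v-P_S|u|$ lies in $S$ and that $N(p)\le C$. Since $y+v=|u|+p$,
\[
\res=2|u|\odot p+u^2+p^2-v^2+n\diag(X_+-X_-)=2|u|\odot p+\sum_j\pm(w^{(j)})^2 .
\]
Here the $w^{(j)}$ are $u$, $p$, $v$ and the columns of $\sqrt n\,X_\pm^{1/2}$. They all take values in $S$, and $\sum_jN(w^{(j)})^2\le C$. Let $z,z'$ have correlation $e^{-1/Q}$. Since $\|y(z)-y(z')\|\le\|u(z)-u(z')\|$, Lemma~\ref{lem:stab} and \eqref{eq:noise} give
\[
\sum_j\E\|w^{(j)}(z)-w^{(j)}(z')\|^2\le\frac CQ+\frac{C\log n}{\tau\sqrt Q}=o(1).
\]
By Lemma~\ref{lem:up}, $\sum_j\err(w^{(j)})^2=o(1)$. Put $H_i=2\bar u_i\bar p_i$ and $H_i'=\sum_j\pm(\bar w_i^{(j)})^2$. Both are polynomials of degree less than $2\ell$ on every line parallel to $a_i$. Cauchy--Schwarz and Step 1 give
\begin{equation}\label{eq:poly}
\E\big[1_{\mathcal I}|2u_ip_i-H_i|\big]=o(1),\qquad \E\big[1_{\mathcal I}|\operatorname{sign}(u_i)H_i+H_i'|\big]\le C\tau+o(1).
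\end{equation}

\emph{Step 3: a polynomial cannot cancel a sign change.} For each $t>0$ there is $c_t>0$ such that $\int_E|H|\,d\gamma\ge c_t\int|H|\,d\gamma$ whenever $\deg H<2\ell$ and $\gamma(E)\ge t$. Indeed, the infimum over $E$ is a continuous positive function on the unit sphere of this finite-dimensional space. On a $t$-switching line, therefore,
\[
\int|\operatorname{sign}(u_i)H_i+H_i'|\,d\gamma\ge c_t\int\big(|H_i+H_i'|+|H_i-H_i'|\big)\,d\gamma\ge2c_t\int|H_i|\,d\gamma .
\]
Let $\mathcal A$ be the event that $i\in\mathcal I$ and the line of $(i,z)$ is $t$-switching. By \eqref{eq:poly}, $\E[1_{\mathcal A}|u_ip_i|]\le C\tau/c_t+o(1)$. The probability that $\mathcal A$ fails or $|u_i|\le t$ is at most $2\omega(t)+o(1)$. Using Cauchy--Schwarz on that event,
\[
\E\|p\|_1\le\frac{C\tau}{tc_t}+C\sqrt{\omega(t)}+o(1),
\]
where $C$ depends on neither $t$ nor $\tau$. Choose $t$, and then $\tau$.
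\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Take $\mu$ and $r$ from Theorem~\ref{thm:local}. Fix a constant $\eps\in(0,1/4)$ with $\omega(4\eps)+\eps\le r$, and then $T\ge R$ with $R\,\omega(R^2/T^2)\le\eps/2$.

First run the initialization on $y(z)=P_S^\perp|u(z)|$. If $\|u\|\le R$, at most $nR^2/T^2$ entries of $|u|$ exceed $T$. Clipping is $1$-Lipschitz with values in $[0,T]$, so Assumption~\ref{ass:spread} gives
\[
\big\|\hat y-|u|\big\|\le\big\|\hat y-\min(|u|,T)\big\|+\big\|1_{\{|u|>T\}}\odot u\big\|\le\sqrt{T\|p\|_1}+\eps/2 .
\]
By Lemma~\ref{lem:mag} and Markov's inequality, we can fix $\tau$ so that this is at most $\eps$ on a set $\mathcal G_1$ of measure at least $1/2$, on which also $\|u\|\le R$. Let $\mathcal G_2$ be the set in Assumption~\ref{ass:pr}.

Let $r'\le\eps$ be a small constant. By \eqref{eq:iso}, except with probability $2e^{-r'^2d/(2K^2)}$, there are $z_1\in\mathcal G_1$ and $z_2\in\mathcal G_2$ such that $u(z_1)$ and $u(z_2)$ are within $r'$ of $u^*$. Whatever $\delta$ is, the actual input is
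\[
y=P_S^\perp\big(|u^*|+\tfrac2{1-\alpha}e\big),\qquad\text{so}\qquad\|y-y(z_1)\|\le r'+\tfrac{2c}{1-\alpha}.
\]
Take $r'$, $c$ and the optimization error to be small enough constants. By Lemma~\ref{lem:stab}, the computed $\hat y$ is then within $\eps$ of the one obtained from $y(z_1)$. Thus
\[
\big\|\hat y-|u(z_2)|\big\|\le2\eps+2r'\le4\eps .
\]
Assumption~\ref{ass:pr} gives $\|u^0-u^*\|\le\omega(4\eps)+r'\le r$. Theorem~\ref{thm:local} now yields \eqref{eq:rate}. Decreasing $c$ absorbs the three failure probabilities into $e^{-cd}$.

Finally, \eqref{eq:program} is an explicit convex program in $O(n^2)$ variables, over a product of a ball and two trace-bounded semidefinite sets. The ellipsoid method solves it to constant accuracy in polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blocks}]
Run Algorithm~\ref{alg} with $V=V_j+V_l$ for every pair, and call the output $\hat x_{jl}$. By a union bound, the event of Theorem~\ref{thm:global} holds for all pairs with the stated probability. Then $\|\hat x_{jl}-G(z^*)\|\le\eps'$ whenever $j^*\in\{j,l\}$.

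Choose $j$ to minimize $\max_l\|\hat x_{jl}-\hat x_{jj}\|$, and set $\hat x=\hat x_{jj}$. The minimum is at most $2\eps'$, because $j^*$ achieves this. Comparison with $\hat x_{jj^*}$ gives $\|\hat x-G(z^*)\|\le3\eps'$. Hence $x'-\hat x$ is within $4\eps'$ of $\delta$. Under the separation hypothesis, the block nearest to $x'-\hat x$ is $V_{j^*}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:examples}: Verification of the Assumptions}

\begin{proof}
In this proof, constants depend only on $K_0$, and $o(1)$ refers to $d\to\infty$. In case (a), statements hold with probability $1-o(1)$ over the weights. It suffices to treat the finitely many dyadic $t\in[t_0/2,1]$.

Write $\Phi=[\Omega\ b]$, with rows $\Phi_i=(\Omega_i,b_i)$. Since $\operatorname{Tr}(x^3)=\operatorname{Tr}(x)$, in case (b) a uniform $\operatorname{Tr}f+\iota$ has the law of the trace of a uniform polynomial of degree at most $7$. So the entries of a uniform row are $8$-wise independent and symmetric, with variance $1$ and fourth moment $3/2$. In both cases the singular values of $\Phi$ lie in $[\sqrt n/2,2\sqrt n]$, which gives Assumption~\ref{ass:lip}.

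\emph{Spread.} A Gaussian $p\times p'$ matrix has norm above $\sqrt p+\sqrt{p'}+x$ with probability at most $e^{-x^2/2}$. In case (a), a union bound therefore shows that every submatrix with at most $tn$ rows has norm at most $\sqrt{m+1}+C\sqrt{tn\log(e/t)}$. In case (b), $\E g_i^4\le3\|g\|^4$ for $g\in U$, and we apply Cauchy--Schwarz. In both cases Assumption~\ref{ass:spread} holds with $\omega(t)=Ct^{1/4}$.

\emph{Phase retrieval.} Let $\chi=(h(z)/\sqrt d,1)$, so that $u(z)=\Phi\chi$. Let $X\succeq0$ minimize $\|(\Phi_i^TX\Phi_i)_i-\hat y^2\|_1$. We claim that
\[
\|X-\chi\chi^T\|_F\le C\|\hat y^2-u(z)^2\|_1 .
\]
In case (a) this is \cite[Theorem 1.3]{candesli}: for Gaussian $\Phi$ with $n\ge C(m+1)$, the bound holds for all signals simultaneously, with probability $1-O(e^{-cn})$. In case (b), every symmetric $Y$ satisfies
\[
\E(\Phi_i^TY\Phi_i)^2=(\tr Y)^2+\tfrac12\sum_lY_{ll}^2+2\sum_{l\ne l'}Y_{ll'}^2\ge\tfrac12\|Y\|_F^2 .
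\]
The fourth moment of this quadratic form is the same as for independent entries. By hypercontractivity \cite[Chapter 10]{odonnell}, its $L^4$ norm is at most $C$ times its $L^2$ norm. H\"older's inequality then gives $\E|\Phi_i^TY\Phi_i|\ge\|Y\|_F/C$, and the claim follows with $Y=X-\chi\chi^T$.

The last column of $\chi\chi^T$ is $\chi$. Let $\PR(\hat y)$ be $\Phi$ times the last column of $X$. This gives Assumption~\ref{ass:pr} on $\{\|z\|_2\le2\sqrt d\}$, with $\omega(t)=Ct$. Both arguments bound the error by the $\ell_1$ misfit of $X-\chi\chi^T$ (see \cite[Section 2.3]{candesli}), so optimization accuracy $t_0$ is enough.

\emph{Directions.} Let $A\in\R^{m\times d}$ be a polar factor of $\E[h(z)z^T]=\E J_h$, with $A^TA=I_d$. Put $a_i=A^T\Omega_i/\|A^T\Omega_i\|_2$. In case (a) these are independent uniform unit vectors, so $|a_i^Ta_j|\le d^{-1/3}$ for all $i\ne j$. With $\ell=\lceil3K_0\rceil$, Gershgorin's theorem gives $\Lambda\le2$.

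In case (b), $A$ is orthogonal. For the one zero row, we define $a_i$ using the all-ones vector in place of $\Omega_i$. Weil's bound \cite[Theorem 5.38]{lidl} states that $|\sum_xe^{2\pi\mathrm i\operatorname{Tr}f(x)/3}|\le(\deg f-1)\sqrt q$ when $\deg f$ is positive and prime to $3$. Use the identity $2\sin x\sin y=\cos(x-y)-\cos(x+y)$. It shows that rows with $f\ne\pm f'$ have inner product at most $12\sqrt q$ in absolute value, and that rows with $f\ne0$ have squared norm $q+O(\sqrt q)$. Each row has at most six partners with $f'=\pm f$, itself included. With $\ell=11$, we get $\Lambda\le6+3q^5(C/\sqrt q)^{11}\le7$.

\emph{Switching.} Let $H=A^Th$, so that $\E\operatorname{div}H\ge d/K_0$. The second-order Stein identity \cite{bellec}, valid for Lipschitz $H$, gives
\[
\E(z^TH-\operatorname{div}H)^2=\E\|H\|_2^2+\E\tr(J_H^2)\le Cd .
\]
The Gaussian Poincar\'e inequality gives $\operatorname{Var}(z^TH)\le Cd$. Hence $\operatorname{Var}(\operatorname{div}H)\le Cd$. Now
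\[
\partial_{a_i}u_i=\frac{Y}{\sqrt d\,\|A^T\Omega_i\|_2},\qquad Y=\Omega_i^TJ_h(z)A^T\Omega_i .
\]
For fixed $z$ and a random row, $Y$ has mean $\operatorname{div}H(z)$ and variance at most $2K_0^2d$. So overall $\E Y\ge d/K_0$ and $\operatorname{Var}Y\le Cd$.

All but an $o(1)$ fraction of rows have $\|A^T\Omega_i\|_2/\sqrt d\in[\frac12,\frac32]$. For these rows, $(\frac1{2K_0}-\partial_{a_i}u_i)_+\le2|Y-\E Y|/d$. By Markov's inequality, on all but an $o(1)$ fraction of lines, the restriction $\phi$ of $u_i$ satisfies $\int(\frac1{2K_0}-\phi')_+\,d\gamma=o(1)$. On any fixed bounded interval, this implies
\begin{equation}\label{eq:mono}
\phi(\zeta)-\phi(\zeta')\ge\frac{\zeta-\zeta'}{2K_0}-o(1)\qquad\text{for }\zeta\ge\zeta' .
\end{equation}
In particular, $\Prob(|u_i|\le t)\le Ct+o(1)$.

Finally, fix $\beta\in(0,1)$. On all but a $\beta$ fraction of lines, $\int\phi^2d\gamma\le C/\beta$, so $|\phi|\le C/\sqrt\beta$ somewhere in $[-1,1]$. By \eqref{eq:mono}, with $\zeta_0=C/\sqrt\beta$ for a larger $C$, we have $\phi\ge1$ on $[\zeta_0,\zeta_0+1]$ and $\phi\le-1$ on $[-\zeta_0-1,-\zeta_0]$. These lines are $e^{-C/\beta}$-switching. Thus Assumption~\ref{ass:switch} holds with $\omega(t)=C/\log(e/t)$. For large $C$, this function also dominates the two earlier choices of $\omega$.
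\end{proof}

\end{document}
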